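\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm,float}
\usepackage[round]{natbib}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\A{\mathcal{A}}
\def\Ot{\widetilde{O}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Agnostic Active Learning with Deterministic Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax label complexity of
agnostic active learning when the label is a fixed but arbitrary function
of the input. Over classes of VC dimension $d$, star number $s$ and diameter
$K$, with best error at most $\eta$, the number of labels needed for excess
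error $\epsilon$ is
\[
\min\{s,\ d/\epsilon\}\ +\
\min\big\{d\eta^2/\epsilon^2,\ \sqrt{dK\eta/\epsilon},\ (sK^2)^{1/3}\big\}.
\]
Our algorithm compares hypotheses using importance weighted estimates. When
a comparison is too close to call, it makes up the possible loss by finding
and correcting individual mistakes. We also determine the label complexity
of each particular class, up to logarithms and a factor of $d$.
\end{abstract}

\section{Introduction}
In agnostic learning, the goal is to predict almost as well as the best
member of a hypothesis class. That member can be imperfect for two reasons:
the labels may be random, or they may follow a definite rule which the class
cannot express. The second situation arises whenever labels come from a
simulator, a large model, or an annotator who always gives the same answer.
Here a label is worth more than usual. Besides being evidence about which
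hypothesis is best, it settles the prediction at one point for good. An
active learner, which picks the points to be labeled, ought to be well
placed to use this.

Two lines of research bear on the question. One studies agnostic active
learning with no restriction on the labels. If the best hypothesis has error
$\eta$, then $\Omega(d\eta^2/\epsilon^2)$ labels are needed for excess error
$\epsilon$, where $d$ is the VC dimension \citep{K06,BDL09}. \citet{H25}
attained this rate, up to an additional $\Ot(d\min\{s,1/\epsilon\})$ labels.
Here $s$ is the {\it star number}, the parameter that governs the realizable
case \citep{HY15}. Upper bounds of this kind remain valid for deterministic
labels, but they gain nothing from them.

The other line studies deterministic labels in passive learning.
\citet{BU14} found that the rate depends on the {\it diameter} $K$ of the
class, the largest number of points on which two hypotheses differ. It is
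roughly $1/\epsilon$ when $K$ is finite and $1/\epsilon^2$ otherwise.
\citet{BHMS26} recently obtained near-optimal passive bounds, and they leave
the active case open. As a sign that interaction may help, they point to
classes of two hypotheses, where an active learner can get by with $K$
labels in place of the passive $K^{1/3}/\epsilon$.

\subsection*{Active learning with corrections}
We resolve the minimax form of this problem. Over all classes with
parameters $d$, $s$ and $K$, the label complexity is
\begin{equation}\label{eq:rate}
\Lambda^* \ =\ \min\left\{s,\frac d\epsilon\right\}+
\min\left\{\frac{d\eta^2}{\epsilon^2},\ \sqrt{\frac{dK\eta}{\epsilon}},\
(sK^2)^{1/3}\right\},
\end{equation}
up to factors polylogarithmic in $K/\epsilon$
(theorems~\ref{thm:upper} and~\ref{thm:lower}). The first term is already
needed in the realizable case. The second has three regimes. It equals the
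familiar $d\eta^2/\epsilon^2$ only when $K\geq d(\eta/\epsilon)^3$. Below
that threshold it grows like the {\it square root} of $\eta/\epsilon$, and
once $K\leq (d\eta/\epsilon)^3/s^2$ it does not depend on $\epsilon$ at all.
For two hypotheses, the right bound as $\epsilon$ becomes small is $K^{2/3}$.

The algorithm keeps a set of candidate hypotheses and prunes it using
importance weighted estimates. If two distant candidates survive a round,
then each is wrong on about half of the region where they disagree. Mistakes
are therefore cheap to find in that region, and correcting a few of them
pays for everything the estimates failed to resolve.

We also give bounds for each individual class, in terms of a version of the
star number in which points are replaced by blocks. These upper and lower
bounds agree up to logarithms and a factor of $d$. One consequence
(corollary~\ref{cor:pool}) is that a pool of $N$ arbitrarily labeled points
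can be classified with {\it no more mistakes than the best hypothesis},
using $\Ot(s+(dN^2)^{1/3})$ labels. Identifying that hypothesis takes
$\Omega(N)$ labels even for thresholds on a line \citep{T25}.

\subsection*{Other related work}
Several of our ingredients have appeared before. Overriding a hypothesis on
the points already seen is how \citet{BU14} obtain fast passive rates. The
disagreement region of two distant near-minimizers is used by \citet{BZ21}
and \citet{PZ21} for learning with a reject option. Their learner is rewarded
for abstaining in that region. Ours must predict everywhere, and has to buy
the corresponding advantage with labels.

Querying with chosen probabilities, weighting by their reciprocals and
pruning a candidate set is the scheme of \citet{BDL09}. Estimates whose error
scales with the distance to a reference hypothesis, and the iteration that
improves the reference, are due to \citet{ABE14}. The idea of setting aside
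a region of mass $O(\eta)$ for separate treatment is due to \citet{H25};
we construct the region differently. Finally, the combinatorial lemmas of
section~\ref{sec:counting} are versions of results that \citet{BG25} proved
for code sparsification, using the entropy method of \citet{G22}. We include
proofs in the form we need.

\section{Preliminaries}
\label{sec:def}
Let $X$ be the input space and $H$ a class of at least two functions from
$X$ to $\{0,1\}$. A learning problem consists of a distribution $D$ on $X$
and a labeling $y:X\to\{0,1\}$, which need not lie in $H$. These functions,
and all single points, are assumed measurable. The error of a classifier is
$\err(h)=\P_{x\sim D}[h(x)\neq y(x)]$.

An active learner draws as many unlabeled points from $D$ as it likes,
adaptively requests the labels of some of them, and outputs a classifier
$\hat h$, not necessarily in $H$. The {\it label complexity}
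$M_H(\eta,\epsilon,\delta)$ is the least $t$ for which some learner making
at most $t$ requests achieves
\[
\err(\hat h)\leq\inf_{h\in H}\err(h)+\epsilon
\]
with probability at least $1-\delta$, on every problem with
$\inf_{h\in H}\err(h)\leq\eta$. Throughout, $\eta\in[0,1]$,
$0<\epsilon\leq1/32$ and $0<\delta\leq1/12$.

Write $[f\neq h]$ for the set of points where $f$ and $h$ differ. We use
three parameters of $H$:
\begin{itemize}
\item the VC dimension $d$,
\item the diameter $K=\sup_{f,h\in H}|[f\neq h]|$, which we assume finite, and
\item the star number $s$, the supremum of all $N$ for which there are points
$x_1,\ldots,x_N$ and hypotheses $h_0,\ldots,h_N$ with
$[h_0\neq h_i]\cap\{x_1,\ldots,x_N\}=\{x_i\}$ for $1\leq i\leq N$, the $x_i$
being distinct.
\end{itemize}
Note that $1\leq d\leq\min\{s,K\}$, and that $s$ may be infinite.
Let $\ell=\lceil c_0\ln(K/(\epsilon\delta))\rceil$, where $c_0$ is a
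sufficiently large absolute constant; in particular $2^\ell\geq16K/\epsilon$.
The notation $\Ot$ hides a fixed polynomial in $\ell$.

Because the diameter is finite, only the heavy points of $D$ matter. Given a
finite pool $P\subseteq X$ with weights $w_x$, and $U\subseteq P$, put
\[
w(U)=\sum_{x\in U}w_x,\qquad
\err_U(h)=\sum_{x\in U}w_x\,{\bf 1}(h(x)\neq y(x)).
\]

\begin{lemma}\label{lem:pool}
Fix $h_0\in H$. From $O(K^2\epsilon^{-4}\ln(1/\delta))$ unlabeled points, one
can select a pool $P$, with weights $w_x\geq\epsilon/K$ and $w(P)\leq1$, such
that the following hold with probability at least $1-\delta/2$. First,
$\min_{h\in H}\err_P(h)\leq\eta+\epsilon$. Second, for every classifier
$\hat h$ that equals $h_0$ outside $P$, and every $h\in H$,
\[
\err(\hat h)-\err(h)\ \leq\ \err_P(\hat h)-\err_P(h)+3\epsilon .
\]
\end{lemma}
\begin{proof}
Let $w_x$ be the empirical frequency of $x$, and let
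$P=\{x:w_x\geq\epsilon/K\}$. Singletons form a class of VC dimension one, so
with the stated probability $|w_x-D(\{x\})|\leq\epsilon^2/K$ for all $x$.
Since $|P|\leq K/\epsilon$, these deviations sum to at most $\epsilon$ over
$P$. This gives the first claim. Outside $P$, the classifiers $\hat h$ and
$h$ differ on at most $K$ points, each of mass at most $2\epsilon/K$, which
gives the second.
\end{proof}

For the upper bound we work on this pool, and identify hypotheses that agree
on it. Let $n=|P|$, so that $4n\leq2^\ell$. By Sauer's lemma there are at
most $(n+1)^d\leq e^{d\ell}$ hypotheses. The pool splits into at most $\ell$
{\it weight classes}, in each of which all weights lie in an interval
$[a,2a]$.

\section{The Importance Weighted Estimator}
\label{sec:est}
Fix a reference hypothesis $g\in H$ and a region $U\subseteq P$. For
$B\subseteq U$, let $m(B)=\err_B(g)$ be the weight of the mistakes that $g$
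makes in $B$. For a set of hypotheses $T\subseteq H$, let
\[
B_T\ =\ U\cap\bigcup_{h\in T}[g\neq h].
\]
Algorithm~\ref{alg:est} estimates all the numbers $m(B_T)$ at once.

\begin{algorithm}[H]
\caption{\label{alg:est}estimate ($g$, $U$, $\alpha$, $\lambda$)}
\begin{enumerate}
\item Set the probabilities $p_x$, for $x\in U$, as in the proof of
theorem~\ref{thm:est}.
\item Draw independent bits $Q_x$ with means $p_x$. Request $y(x)$ whenever
$Q_x=1$.
\item Return the function
$\hat m(B)=\sum_{x\in B}(Q_x/p_x)\,w_x\,{\bf 1}(g(x)\neq y(x))$.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:est}
For all $g\in H$, $U\subseteq P$, $\alpha\in(0,1]$ and $\lambda>0$, there
are probabilities $p_x>0$, not depending on the labels, such that with
probability at least $1-e^{-5\ell}$,
\begin{itemize}
\item[$\circ$] $|\hat m(B_T)-m(B_T)|\leq\alpha\,(w(B_T)+\lambda|T|)$ for all
$T\subseteq H$, and
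\item[$\circ$] the number of labels requested is
$\Ot\big(1+\alpha^{-2}\min\{s,\ d\,w(U)/\lambda\}\big)$.
\end{itemize}
\end{thm}

In particular, we can compare hypotheses. With $B=B_{\{h\}}$, we have
$\err_U(h)-\err_U(g)=w(B)-2m(B)$. The estimate $\hat L(h)=w(B)-2\hat m(B)$
therefore satisfies
\begin{equation}\label{eq:rel}
\big|\hat L(h)-(\err_U(h)-\err_U(g))\big|\ \leq\
2\alpha\big(w([g\neq h]\cap U)+\lambda\big).
\end{equation}

\subsection{Counting sets with the star number}
\label{sec:counting}
A direct union bound would cost $sd$ labels where theorem~\ref{thm:est}
claims $s$. Two lemmas, following \citet{BG25}, remove the extra factor.

Call a family $\A$ of sets an {\it $s$-family} if it is closed under unions
and there is no set $S$ of $s+1$ points such that every singleton of $S$ has
the form $A\cap S$ with $A\in\A$. The {\it traces} $A\cap V$ of an $s$-family
on a set $V$ again form an $s$-family. The sets $B_T$ form an $s$-family,
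because if a union meets $S$ in exactly one point, then so does one of its
terms. An $s$-family cannot shatter $s+1$ points, so on a subset of $P$ it
has at most $(n+1)^s\leq e^{s\ell}$ members. Below, $\Ent$ denotes entropy
in nats.

\begin{lemma}\label{lem:entropy}
Let $A$ be a random member of an $s$-family on a subset of $P$. If
$\theta>0$ and $\P[x\in A]\leq\theta$ for all $x$, then
$\Ent(A)\leq1+8\theta s\ell^2$.
\end{lemma}
\begin{proof}
The binary entropy function $\psi$ satisfies
\begin{equation}\label{eq:psi}
2q(1-q)\ \leq\ \psi(q)\ \leq\ 2q(1-q)\ln n+1/n .
\end{equation}
The left side follows from $-\ln q\geq1-q$. For the right side, assume by
symmetry that $q\leq1/2$, and bound $\psi(q)\leq q\ln(e/q)$ by the tangent
to this concave function at $q=1/n$.

Let $B$ be the union of $r=\lceil1/(4\theta)\rceil$ independent copies
$A_1,\ldots,A_r$ of $A$. Since $B$ belongs to the family,
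$\Ent(B)\leq s\ell$. Order the points, and let $q_{i,x}$ be the probability
that $x\in A_i$ given the trace of $A_i$ on the earlier points. For fixed
$x$ these variables are independent and identically distributed, with mean at
most $\theta$. Given the earlier traces of all the copies, $x$ is missing
from $B$ with probability $\pi_x=\prod_i(1-q_{i,x})$. Also, $1-\pi_x$ is at
least the probability that exactly one copy contains $x$. Thus
\[
\E[\pi_x(1-\pi_x)]\ \geq\
\sum_{i=1}^r\E\Big[q_{i,x}(1-q_{i,x})\prod_{i'\neq i}(1-q_{i',x})^2\Big]
\ \geq\ \frac r2\,\E[q_{1,x}(1-q_{1,x})],
\]
because the product has expectation at least $1-2\theta(r-1)\geq1/2$.
Conditioning cannot increase entropy, so the chain rule and (\ref{eq:psi})
give
\[
s\ell\ \geq\ \Ent(B)\ \geq\ \sum_x\E\,\psi(\pi_x)\ \geq\
r\sum_x\E[q_{1,x}(1-q_{1,x})].
\]
Hence $\Ent(A)=\sum_x\E\,\psi(q_{1,x})\leq1+2\ell\cdot s\ell/r
\leq1+8\theta s\ell^2$.
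\end{proof}

\begin{lemma}\label{lem:trim}
Let $\A$ be an $s$-family on a set $W\subseteq P$ of $u\geq1$ points, and let
$k_0=u/(4s)$. There is a subset $W'\subseteq W$ of at least $u/2$ points such
that
\begin{itemize}
\item[$\circ$] members of size at most $k_0$ are disjoint from $W'$, and
\item[$\circ$] for each $k\in\{1,2,4,\ldots\}$ with $k_0<k<2u$, members of
size at most $k$ have at most $\exp(144\,ks\ell^4/u)$ distinct traces on $W'$.
\end{itemize}
\end{lemma}
\begin{proof}
First delete the union of all members of size at most $k_0$. In a minimal
collection of such members with the same union, each has a point that lies
in no other. The collection therefore has at most $s$ members, and at most
$sk_0=u/4$ points are deleted.

There are at most $\ell$ values of $k$. For each, set $\theta=8k\ell^2/u$ and
$b=1+8\theta s\ell^2$, and run the following process. Initially $V=W$, and
all members of size at most $k$ are {\it live}. While some member is live,
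let $\Phi=\sum_{A\text{ live}}2^{|A\cap V|}$, and consider a random live $A$
drawn with probability $2^{|A\cap V|}/\Phi$.
\begin{enumerate}
\item If some $x\in V$ has $\P[x\in A]>\theta$, delete $x$ from $V$. This
multiplies $\Phi$ by at most $1-\theta/2$.
\item Otherwise $\Ent(A\cap V)\leq b$ by lemma~\ref{lem:entropy}. There are
at most $e^{2b}$ traces of probability at least $e^{-2b}$, and by Markov's
inequality they carry at least half the probability. Retire all members with
these traces. This multiplies $\Phi$ by at most $1/2$.
\end{enumerate}
At the start $\Phi\leq(2u+1)^k\leq2^{k\ell}$, and $\Phi\geq1$ as long as some
member is live. So there are at most $2k\ell/\theta=u/(4\ell)$ steps of the
first kind and at most $k\ell+1$ of the second.

Let $W'$ consist of the points that were never deleted, either at the outset
or for any $k$. Then $|W'|\geq u/2$. The trace of a member on $W'$ is
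determined by its trace on $V$ at the time it was retired. The logarithm of
the number of traces is thus at most
\[
\ln(k\ell+1)+2b\ \leq\ 4\ell+128\,ks\ell^4/u\ \leq\ 144\,ks\ell^4/u,
\]
where the last step uses $4ks/u>1$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:est}]
We give two ways to set the probabilities, and use the one with the smaller
sum. The number of requests exceeds $2\sum_xp_x+10\ell$ with probability at
most $e^{-10\ell}$, by a Chernoff bound. Points with $p_x=1$ contribute no
error.

The first choice is $p_x=\min\{1,w_x/\tau\}$, where
$\tau=\alpha^2\lambda/(32d\ell)$. Its sum is at most $w(U)/\tau$. The error
$\hat m(B_T)-m(B_T)$ is a sum of independent centered terms bounded by
$\tau$, with total variance at most $\tau w(B_T)$. By Bernstein's inequality,
the claim fails for a given nonempty $T$ with probability at most
\[
2\exp\left(-\frac{3\alpha^2(w(B_T)+\lambda|T|)}{8\tau}\right)\ \leq\
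2e^{-12d\ell|T|}.
\]
There are at most $e^{d\ell j}$ sets $T$ of size $j$, so the total failure
probability is at most $4e^{-11\ell}$.

For the second choice, suppose $s$ is finite and put $\beta=\alpha/\ell$. Let
$W$ be the part of $U$ in one weight class $[a,2a]$, and let $u=|W|$. Apply
lemma~\ref{lem:trim} to the sets $A=B_T\cap W$, and give every point of $W'$
the probability
\[
p=\min\{1,\ 8000\,s\ell^4/(\beta^2u)\}.
\]
We claim that with high probability
\begin{equation}\label{eq:level}
|\hat m(A\cap W')-m(A\cap W')|\ \leq\ \beta\,w(A)\qquad\text{for all such }A.
\end{equation}
This is trivial if $|A|\leq k_0$ or $p=1$. Otherwise let $k$ be the power of
two with $k/2<|A|\leq k$. The error is a sum of independent centered terms
bounded by $2a/p$, with total variance at most $4a^2k/p$. It exceeds
$\beta ak/2\leq\beta w(A)$ with probability at most
$2\exp(-\beta^2pk/40)=2\exp(-200\,ks\ell^4/u)$. This event depends on $A$
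only through $k$ and $A\cap W'$. Summing over traces leaves
$2\exp(-56\,ks\ell^4/u)\leq2\exp(-14\ell^4)$ for each $k$.

Now repeat with $W\setminus W'$ in place of $W$. The weight class is
exhausted after at most $\ell$ levels. Adding (\ref{eq:level}) over all
levels and classes bounds the error by $\ell\beta\,w(B_T)=\alpha\,w(B_T)$,
except with probability $2\ell^3\exp(-14\ell^4)$. The probabilities sum to
$O(s\ell^8/\alpha^2)$.
\end{proof}

\section{Isolating the Mistakes}
\label{sec:isolate}
When $\eta$ is small, most of the pool should not need accurate estimates.
Algorithm~\ref{alg:isolate} finds a reference $g$ with error
$O(\eta+\epsilon)$, and then collects into a region $R$ those disagreement
sets on which $g$ is often wrong. The region is light because $g$ makes few
mistakes, and no hypothesis improves much on $g$ outside it. The density of
mistakes required for collection rises slightly in each round, which forces
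the collected sets to shrink geometrically.

\begin{algorithm}[H]
\caption{\label{alg:isolate}isolate}
\begin{enumerate}
\item Pick any $g\in H$. Repeat $\ell$ times: run
estimate$(g,P,1/20,\epsilon)$, and replace $g$ by a minimizer of $\hat L$
over $H$.
\item Set $\alpha=1/(24\ell)$ and $U_1=P$. For $i=1,\ldots,\ell$:
\begin{enumerate}
\item Run estimate$(g,U_i,\alpha,\epsilon)$, and set
$\theta_i=1/4+6\alpha(i-1)$.
\item Let $T_i\subseteq H$ maximize
$\hat m(B_T)-\theta_i\,(w(B_T)+\epsilon|T|)$, with $B_T$ taken inside $U_i$.
\item Set $R_i=B_{T_i}$ and $U_{i+1}=U_i\setminus R_i$.
\end{enumerate}
\item Return $g$ and $R=R_1\cup\cdots\cup R_\ell$.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:isolate}
Suppose $\min_{h\in H}\err_P(h)\leq\eta+\epsilon$. With probability at least
$1-2\ell e^{-5\ell}$, Algorithm~\ref{alg:isolate} requests
$\Ot(\min\{s,d/\epsilon\})$ labels, and
\begin{itemize}
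\item[$\circ$] $w(R)\leq10\eta+15\epsilon$, and
\item[$\circ$] $\err_{P\setminus R}(g)\leq\err_{P\setminus R}(h)+2\epsilon$
for all $h\in H$.
\end{itemize}
\end{thm}
\begin{proof}
The labels are fixed and each call to the estimator uses fresh random bits,
so theorem~\ref{thm:est} applies to each call given the past. Assume that all
$2\ell$ calls succeed. The bound on the number of labels is then immediate.

Let $\nu=\min_h\err_P(h)$, and suppose step 1 replaces $g$ by $g'$. The
weight on which two hypotheses differ is at most the sum of their errors, so
(\ref{eq:rel}) gives
\[
\err_P(g')\ \leq\ \nu+\tfrac1{10}\big(2\err_P(g)+\err_P(g')+\nu+2\epsilon\big).
\]
Equivalently, $9\err_P(g')\leq2\err_P(g)+11\nu+2\epsilon$. At the end of
step 1,
\[
\err_P(g)\ \leq\ (11\nu+2\epsilon)/7+(2/9)^\ell\ \leq\ 2\nu+\epsilon\ \leq\
2\eta+3\epsilon .
\]

For step 2, write $m_i(T)=m(B_T)$ and $z_i(T)=w(B_T)+\epsilon|T|$, with $B_T$
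taken inside $U_i$. Abbreviate $z_i=z_i(T_i)$. Comparing $T_i$ with the empty
set shows that
\begin{equation}\label{eq:dense}
m(R_i)\ \geq\ (\theta_i-\alpha)z_i\ \geq\ z_i/5 .
\end{equation}
The sets $R_i$ are disjoint, so $w(R)\leq\sum_iz_i\leq5\err_P(g)$. This is
the first claim.

Next compare $T_i$ with $T_i\cup T$, for an arbitrary $T$:
\[
m_i(T_i\cup T)-(\theta_i+\alpha)\,z_i(T_i\cup T)\ \leq\
m(R_i)-(\theta_i-\alpha)z_i .
\]
Here $m_i(T_i\cup T)=m(R_i)+m_{i+1}(T)$ and
$z_i(T_i\cup T)\leq z_i+z_{i+1}(T)$. Therefore
\begin{equation}\label{eq:sparse}
m_{i+1}(T)\ \leq\ (\theta_i+\alpha)\,z_{i+1}(T)+2\alpha z_i .
\end{equation}
Take $T=T_{i+1}$ and use (\ref{eq:dense}) for round $i+1$. Since
$\theta_{i+1}-\theta_i=6\alpha$, we get $z_{i+1}\leq z_i/2$. As $z_1\leq5$, it
follows that $z_\ell\leq10\cdot2^{-\ell}\leq\epsilon$.

Finally, take $i=\ell$ and $T=\{h\}$ in (\ref{eq:sparse}), and note that
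$\theta_\ell+\alpha\leq1/2$. For $B=[g\neq h]\setminus R$, this yields
\[
\err_{P\setminus R}(g)-\err_{P\setminus R}(h)\ =\ 2m(B)-w(B)\ \leq\
\epsilon+4\alpha z_\ell\ \leq\ 2\epsilon .\qedhere
\]
\end{proof}

\section{Label Complexity}
\label{sec:label}
It remains to classify the region $R$. Minimizing the empirical error on a
random sample from $R$ would take about $d\eta^2/\epsilon^2$ labels. How much
of this can be saved when the labels are deterministic?

\subsection{Label Complexity: The Basic Trade-off}
We start with an informal calculation. Take two hypotheses that differ on
$K$ points of equal weight, and query $t$ of these points at random. This
determines the difference between their numbers of mistakes to within about
$K/\sqrt t$. If the difference is much larger than that, we identify the
better hypothesis. If not, each hypothesis is wrong on about half of the $K$
points, so the sample has exposed about $t/2$ mistakes of whichever one we
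pick. Correcting them more than covers a bad pick as soon as
$t\gg K/\sqrt t$, that is, $t\gg K^{2/3}$.

For a general class, estimation is more expensive, since there may be many
separate places where a hypothesis could do better than the reference. The
next definition counts these places at each scale.

\subsection{A star number for blocks}
\begin{defn}
For $1\leq k\leq K$, the {\em block star number} $s_k$ is the supremum of all
$N$ for which there are disjoint $k$-point sets $B_1,\ldots,B_N$ and
hypotheses $h_0,\ldots,h_N\in H$ such that
$[h_0\neq h_i]\cap(B_1\cup\cdots\cup B_N)=B_i$ for $1\leq i\leq N$.
\end{defn}
Thus $s=s_1\geq s_2\geq\cdots\geq s_K\geq1$. For intervals on $N$ ordered
points, for instance, $s_k=\lfloor N/k\rfloor$. These numbers let us cut $R$,
without any labels, into pieces that each have a single scale.

\begin{lemma}\label{lem:cells}
Any $R\subseteq P$ can be partitioned into a set on which all hypotheses
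agree and at most $\ell^2$ {\em cells}. For each cell $C$ there are a number
$a$ and an integer $1\leq k\leq K$ such that the weights in $C$ lie in
$[a,2a]$, any two hypotheses differ on at most $8k$ points of $C$, and
$|C|\leq64ks_k$.
\end{lemma}
\begin{proof}
Fix $g\in H$, and let $W$ be the part of $R$ in one weight class. For
$i=1,2,\ldots$, choose $h_i$ to maximize the size of
\[
E_i=([g\neq h_i]\cap W)\setminus(E_1\cup\cdots\cup E_{i-1}),
\]
stopping when this size is zero. All hypotheses agree on the rest of $W$. For
each power of two $b\leq K$, let $C$ be the union of those $E_i$ with
$b\leq|E_i|<2b$, if there are any, and let $k=\lceil b/2\rceil$. The sizes
$|E_i|$ are nonincreasing. By the maximality of the first set placed in $C$,
every hypothesis differs from $g$ on fewer than $2b$ points of $C$. Two
hypotheses thus differ on at most $4b\leq8k$ points of $C$.

Suppose $C$ is made of $N$ of the sets $E_i$. Select each of these indices
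independently with probability $1/8$. From each selected $E_i$, discard the
points at which some other selected $h_{i'}$ differs from $g$. The expected
number of discarded points is at most $N\cdot2b/64$. So the expected number
of selected sets that lose more than $b/2$ points is at most $N/16$. For some
outcome, then, at least $N/8-N/16$ selected sets keep $k$ or more points.
These sets witness $s_k\geq N/16$, and $|C|\leq2bN\leq64ks_k$.
\end{proof}

\subsection{Halving or correcting}
Algorithm~\ref{alg:cell} classifies one cell. Its parameter $t$ is the number
of labels we are prepared to spend on corrections. These can recover weight
of order $\min\{r,ta\}$ when the candidates are at distance $r$, so there is
no reason to estimate more accurately than that. For $V\subseteq H$, let
$r(V)=\max_{f,f'\in V}w([f\neq f']\cap C)$.

\begin{algorithm}[H]
\caption{\label{alg:cell}halve-or-correct (cell $C$ with weights in $[a,2a]$,
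budget $t$)}
Set $V=H$ and $\epsilon'=\epsilon/\ell^2$. Repeat:
\begin{enumerate}
\item Set $r=r(V)$ and pick any $g\in V$. If $r\leq\epsilon'$, return $g$.
\item Set $\Delta=\max\{\epsilon',\ \min\{r,ta\}/64\}$ and run
estimate$(g,C,\Delta/(4r),r)$.
\item Replace $V$ by
$\{h\in V:\hat L(h)\leq\min_{h'\in V}\hat L(h')+2\Delta\}$.
\item If $r(V)>r/2$, pick $f,f'\in V$ such that $E=[f\neq f']\cap C$ has
$w(E)>r/2$. Query each point of $E$ independently with probability
$\min\{1,t/|E|\}$. Return $f$, with its predictions at these points replaced
by the true labels.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:cell}
Let $C$ be a cell with parameters $a$ and $k$, let $\rho\geq w(C)$, and let
$t\geq200\ell$. Except with probability $O(\ell e^{-5\ell})$,
Algorithm~\ref{alg:cell} returns a classifier $\hat h$ with
$\err_C(\hat h)\leq\min_{h\in H}\err_C(h)+4\epsilon'$, and the number of
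labels it requests is
\[
\Ot\left(\min\left\{s,\frac d\epsilon\right\}+t+
\min\left\{\frac{d\rho^2}{\epsilon^2},\ \frac{dk\rho}{\epsilon t},\
\frac{\min\{s,ds_k\}\,k^2}{t^2}\right\}\right).
\]
\end{lemma}
\begin{proof}
Each round either returns or halves $r$, so there are $O(\ell)$ rounds. Assume
that every call to the estimator succeeds. By (\ref{eq:rel}), the estimates
$\hat L(h)$ for $h\in V$ are accurate to within $\Delta$. Let $h^*$ minimize
$\err_C$ over $H$. By induction $h^*$ survives step 3 in every round, and
every survivor has error at most $\err_C(h^*)+4\Delta$.

If the algorithm returns at step 1, its excess error is at most
$r\leq\epsilon'$. If it returns at step 4 with $\Delta=\epsilon'$, its excess
error is at most $4\epsilon'$, since corrections can only help. In the
remaining case $\Delta=\min\{r,ta\}/64$, and we show that the corrections
recover weight at least $4\Delta$.

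Exactly one of $f$ and $f'$ is wrong at each point of $E$, and their errors
on $C$ differ by at most $4\Delta\leq r/16\leq w(E)/8$. Hence
\[
\err_E(f)\ \geq\ \frac{w(E)-4\Delta}2\ \geq\ \frac7{16}\,w(E).
\]
If $|E|\leq t$, all these mistakes are corrected, and they weigh at least
$7r/32\geq4\Delta$. If $|E|>t$, note that $f$ is wrong on at least $7|E|/32$
points of $E$, because the weights are within a factor of two. The expected
number of mistakes found is at least $7t/32$. By a Chernoff bound, at least
$t/16$ are found, except with probability $e^{-7t/256}\leq e^{-5\ell}$. They
weigh at least $ta/16\geq4\Delta$.

We now count labels. Step 4 requests at most $2t+10\ell$, except with
probability $e^{-10\ell}$. By theorem~\ref{thm:est}, step 2 requests
$\Ot(1+Z)$, where
\[
Z\ =\ \min\left\{\frac{sr^2}{\Delta^2},\ \frac{d\,w(C)\,r}{\Delta^2}\right\}.
\]
If $r\leq ta$, then $\Delta\geq r/64$ and $r>\epsilon'$, so
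$Z=O(\min\{s,d/\epsilon'\})$. If $r>ta$, then
$\Delta\geq\max\{\epsilon',ta/64\}$. We always have $r\leq w(C)\leq\rho$, and
lemma~\ref{lem:cells} gives $r\leq16ka$ and $w(C)\leq128ks_ka$. Thus the first
term of $Z$ is $O(sk^2/t^2)$, and the second is at most a constant times each
of
\[
\frac{d\rho\cdot\rho}{(\epsilon')^2},\qquad
\frac{d\rho\cdot ka}{\epsilon'\cdot ta},\qquad
\frac{d\,ks_ka\cdot ka}{(ta)^2}.
\]
Summing over the rounds gives the stated bound.
\end{proof}

\subsection{The Upper Bound}
For $j\geq1$, define
\[
\Lambda_j\ =\ \min\left\{s,\frac j\epsilon\right\}+\max_{1\leq k\leq K}\
\min\left\{\frac{j\eta^2}{\epsilon^2},\ \sqrt{\frac{jk\eta}{\epsilon}},\
\big(\min\{s,js_k\}\,k^2\big)^{1/3}\right\}.
\]
Comparing term by term, $\Lambda_d\leq d\Lambda_1$, and $\Lambda_d$ is at most
the rate $\Lambda^*$ of (\ref{eq:rate}).

\begin{thm}\label{thm:upper}
For every class $H$ of finite diameter,
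\[
M_H(\eta,\epsilon,\delta)\ =\ \Ot(\Lambda_d),
\]
and in particular $M_H(\eta,\epsilon,\delta)=\Ot(\Lambda^*)$. The learner uses
$O(K^2\epsilon^{-4}\ln(1/\delta))$ unlabeled points.
\end{thm}
\begin{proof}
Build the pool of lemma~\ref{lem:pool}, run Algorithm~\ref{alg:isolate} to get
$g$ and $R$, and split $R$ by lemma~\ref{lem:cells}. Let $\rho=w(R)$. On a
cell with parameter $k$, run Algorithm~\ref{alg:cell} with budget
$t=\max\{200\ell,t_k\}$, where
\[
t_k\ =\ \min\left\{\frac{d\rho^2}{\epsilon^2},\
\sqrt{\frac{dk\rho}{\epsilon}},\ \big(\min\{s,ds_k\}\,k^2\big)^{1/3}\right\}.
\]
The final classifier uses these outputs on the cells, $g$ on the rest of the
pool, and $h_0$ outside the pool. All the guarantees above hold together,
except with probability $\delta/2+O(\ell^3e^{-5\ell})\leq\delta$.

Compare this classifier with any $h\in H$. It loses at most $2\epsilon$ on
$P\setminus R$, at most $4\epsilon'$ on each of the at most $\ell^2$ cells,
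and nothing where all hypotheses agree. With the $3\epsilon$ from
lemma~\ref{lem:pool}, the excess error is at most $9\epsilon$.

Whichever term attains the minimum in $t_k$, the corresponding term in
lemma~\ref{lem:cell} is at most $t_k$. The total number of labels is therefore
$\Ot(\min\{s,d/\epsilon\}+\max_kt_k)$. If $\eta\geq\epsilon$, then
$\rho\leq25\eta$ and this is $\Ot(\Lambda_d)$. If $\eta<\epsilon$, then
$\rho\leq25\epsilon$, so $t_k\leq625d\leq625\min\{s,d/\epsilon\}$ and the same
conclusion holds. To finish, replace $\epsilon$ by $\epsilon/9$, and halt the
learner if it is about to exceed this number of labels.
\end{proof}

The value of $\eta$ is used only for this last cutoff. Without the cutoff,
the same learner meets the bound with probability $1-\delta$ on every
problem, with $\eta$ equal to the best error on that problem.

\subsection{Matching the best hypothesis exactly}
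\begin{cor}\label{cor:pool}
Let $H$ be a class on $N$ points, with VC dimension $d$ and star number $s$.
There is a learner that requests
$(s+(dN^2)^{1/3})\operatorname{polylog}(N/\delta)$ labels and, for every
labeling, with probability at least $1-\delta$ classifies the $N$ points with
no more mistakes than the best $h\in H$.
\end{cor}
\begin{proof}
Apply theorem~\ref{thm:upper} to the uniform distribution with $\eta=1$ and
$\epsilon=1/(32N)$. Errors are multiples of $1/N$, so the excess error is at
most zero. The blocks in the definition of $s_k$ are disjoint, so
$ks_k\leq N$ and $ds_kk^2\leq dN^2$.
\end{proof}

\begin{example}\label{ex:monotone}
Let $H$ be the monotone classifiers on $N$ partially ordered points whose
largest antichain has size $\omega$. The points of a star to which $h_0$ gives
the same label form an antichain, so $d\leq s\leq2\omega$. Hence
$\Ot((\omega N^2)^{1/3})$ labels suffice to do as well as the best monotone
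classifier.
\end{example}

\section{Matching lower bounds}
\label{sec:lower}
The lower bound of \citet{BDL09} hides a small bias at each of several light
points and puts the remaining mass on one easy point. With deterministic
labels, each light point has to become a block of many points. Two further
changes are needed. The blocks must be large enough that corrections cannot
make up for a wrong guess. Also, each block worth finding should be hidden
among decoys, so that the learner cannot concentrate its queries.

Call $H$ {\it nondegenerate} if two distinct hypotheses agree at some point.
This excludes only classes that consist of a hypothesis and its complement.

\begin{thm}\label{thm:lower}
The following hold with absolute constants.
\begin{itemize}
\item[(a)] Every nondegenerate class of finite diameter has
$M_H(\eta,\epsilon,\delta)=\Omega(\Lambda_1)$.
\item[(b)] For all $d,s,K$ with $1\leq d\leq\min\{s,K\}$ and $2\leq K<\infty$,
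there is a class with VC dimension at most $d$, star number at most $s$ and
diameter at most $K$ for which $M_H(\eta,\epsilon,\delta)=\Omega(\Lambda^*)$.
\end{itemize}
Both bounds hold even if the learner knows $D$ and may query any point.
\end{thm}

Both parts come from one construction. A {\it $(j,G,b)$-array} in $H$
consists of disjoint $b$-point blocks $B_{l,i}$, for $1\leq l\leq j$ and
$1\leq i\leq G$, and a hypothesis $h_\sigma\in H$ for each
$\sigma\in\{0,\ldots,G\}^j$. We require that, within the union of the blocks,
$h_\sigma$ differ from $h_{(0,\ldots,0)}$ exactly on the blocks
$B_{l,\sigma_l}$ with $\sigma_l\neq0$. A {\it spare point} is a point at which
all the $h_\sigma$ agree.

\begin{lemma}\label{lem:array}
If $H$ contains a $(j,G,b)$-array, then
$M_H(\eta,\epsilon,\delta)=\Omega(j\min\{G,1/\epsilon\})$. If the array has a
spare point, or if $\eta=1$, then also $M_H(\eta,\epsilon,\delta)=\Omega(j\tau)$,
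where
\[
\tau\ =\ \min\big\{\eta^2/\epsilon^2,\ \sqrt{b\eta/\epsilon},\
(Gb^2)^{1/3}\big\}.
\]
\end{lemma}
\begin{proof}
We use three parameters: an integer $1\leq q\leq G$, a mass $\mu\in(0,1]$, and
a bias $\gamma\in(0,1/2]\cup\{1\}$. Spread mass $\mu$ uniformly over the $jqb$
points of the blocks $B_{l,i}$ with $i\leq q$, and put any remaining mass on
the spare point. Draw $\sigma_1,\ldots,\sigma_j$ independently, each equal to
$0$ with probability $1/2$ and otherwise uniform on $\{1,\ldots,q\}$.
Independently at each block point, let $y$ agree with $h_\sigma$ with
probability $(1+\gamma)/2$. Elsewhere let $y=h_\sigma$. The labels are drawn
once and then fixed. If a learner fails with probability above $1/12$ on this
random labeling, then it does so on some fixed labeling.

Consider a learner that makes at most $t\leq jq/(12\gamma^2)$ queries, which
we may take to be distinct. Let $F$ be the set of points, in the $jq$ blocks
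used, at which its output $\hat h$ differs from $h_\sigma$. We first show that
\begin{equation}\label{eq:far}
\P[\,|F|\geq jb/16\,]\ \geq\ 1/7 .
\end{equation}
Let $\P_{l,i}$ be the joint law, given $\sigma_l=i$, of the other coordinates
of $\sigma$, the learner's randomness (including its unlabeled data), and its
queries and their answers. For $i\geq1$, let $t_{l,i}$ be the expected number
of queries in $B_{l,i}$ under $\P_{l,0}$. Since $\P[\sigma_l=0]=1/2$, we have
$\sum_{l,i}t_{l,i}\leq2t$. Let $v_{l,i}$ be the total variation distance
between $\P_{l,0}$ and $\P_{l,i}$.

If $\gamma\leq1/2$, the chain rule gives
\[
\operatorname{KL}(\P_{l,0}\,\|\,\P_{l,i})\ =\
t_{l,i}\,\gamma\ln\frac{1+\gamma}{1-\gamma}\ \leq\ 3\gamma^2t_{l,i}.
\]
By the inequalities of Pinsker and Jensen, the average of the $v_{l,i}$ is at
most $\sqrt{3\gamma^2t/(jq)}\leq1/2$. If $\gamma=1$, the two experiments
coincide until $B_{l,i}$ is queried. So $v_{l,i}\leq t_{l,i}$, and the average
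is again at most $1/2$.

Let $\hat\sigma_l\in\{0,\ldots,q\}$ be the value whose pattern on
$B_{l,1}\cup\cdots\cup B_{l,q}$ is nearest to $\hat h$. Distinct values give
patterns at least $b$ points apart, so each $l$ with
$\hat\sigma_l\neq\sigma_l$ contributes at least $b/2$ points to $F$. Moreover,
\[
\P[\hat\sigma_l\neq\sigma_l]\ \geq\
\frac1{2q}\sum_{i=1}^q\big(\P_{l,0}[\hat\sigma_l\neq0]+
\P_{l,i}[\hat\sigma_l=0]\big)\ \geq\ \frac1{2q}\sum_{i=1}^q(1-v_{l,i}).
\]
The number of wrong coordinates thus has mean at least $j/4$. It is never more
than $j$, so it is at least $j/8$ with probability at least $1/7$. This proves
(\ref{eq:far}).

For the first bound, take $\gamma=\mu=1$ and
$q=\min\{G,\lfloor1/(32\epsilon)\rfloor\}$. Then $h_\sigma$ has error zero,
while on the event (\ref{eq:far}) the learner has error at least
$1/(16q)>\epsilon$. So more than $jq/12$ queries are needed.

For the second bound, assume $\eta>0$ and take
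\[
\mu=\eta,\qquad q=\max\{1,\lfloor\tau^3/b^2\rfloor\},\qquad
\gamma=64\sqrt{q/\tau}.
\]
The definition of $\tau$ gives $\tau^3/b^2\leq G$ and
$\max\{\tau,\tau^4/b^2\}\leq\eta^2/\epsilon^2$. Consequently
\begin{equation}\label{eq:params}
q\leq G,\qquad q\tau\leq\eta^2/\epsilon^2,\qquad q\geq\tau^3/(2b^2).
\end{equation}
If $\gamma>1/2$, then $\tau<2^{14}q$. By (\ref{eq:params}) this forces
$\tau=O(\min\{G,1/\epsilon\})$, and the first bound suffices. So suppose
$\gamma\leq1/2$, which implies $\tau\geq2^{14}$. The last inequality in
(\ref{eq:params}) gives $\gamma b\geq\tau$. Hence
\[
t\ \leq\ \frac{jq}{12\gamma^2}\ =\ \frac{j\tau}{12\cdot64^2}\ \leq\
\frac{\gamma jb}{128},
\qquad\text{and}\qquad
\gamma^2jb\ \geq\ \gamma\tau\ =\ 64\sqrt{q\tau}\ \geq\ 160 .
\]

Every labeling in the construction has $\err(h_\sigma)\leq\mu=\eta$, so it is
admissible. Let $\zeta_x$ be $+1$ if $y(x)=h_\sigma(x)$ and $-1$ otherwise.
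Then
\[
\err(\hat h)-\err(h_\sigma)\ \geq\ \frac{\eta}{jqb}\sum_{x\in F}\zeta_x .
\]
Condition on $\sigma$, on the learner's randomness and on the answers it
received. This determines $F$; suppose $|F|\geq jb/16$. The queried points of
$F$ contribute at least $-t$ to the sum, which accounts for all possible
corrections. The other points of $F$ number $N\geq jb/16-t\geq jb/20$, and
their $\zeta_x$ are still independent with mean $\gamma$. By Hoeffding's
inequality they contribute at least $\gamma N/2$, except with probability
$e^{-\gamma^2N/8}\leq1/e$. In that case
\[
\err(\hat h)-\err(h_\sigma)\ \geq\
\frac{\eta}{jqb}\left(\frac{\gamma jb}{40}-\frac{\gamma jb}{128}\right)
\ >\ \frac{\gamma\eta}{60q}\ =\ \frac{64\,\eta}{60\sqrt{q\tau}}\ >\ \epsilon .
\]
The learner fails with probability at least $(1-1/e)/7>1/12$. So more than
$j\tau/(12\cdot64^2)$ queries are needed.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:lower}]
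Any infinite star number below may be replaced by a sufficiently large finite
value.

(a) A star is a $(1,s,1)$-array, which gives the term $\min\{s,1/\epsilon\}$.
Now fix $k\leq K$. It is enough to find a $(1,G,b)$-array with a spare point,
$G\geq s_k/2$ and $b\geq k/2$. If $s_k\geq2$, use all but one of the blocks
that witness $s_k$, and take the spare point from the last block. If $s_k=1$,
take two hypotheses that differ on at least $k$ points. We are done if they
agree somewhere. Otherwise they are complementary, and by nondegeneracy there
is a third hypothesis. It agrees somewhere with each of the two, and differs
from one of them on at least $k/2$ points.

(b) Let $j=\max\{1,\lfloor d/2\rfloor\}$, $G=\lfloor s/j\rfloor$ and
$b=\lfloor K/(2j)\rfloor$. Then $j\geq d/3$, $G\geq s/(2j)$ and
$b\geq K/(4j)$. Let $X$ consist of $j$ groups of $G$ blocks of size $b$,
together with one more point. Let $H$ consist of the indicators of all unions
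of blocks that use at most one block from each group. A shattered set has at
most one point in each group, and a star has at most one point in each block.
Neither contains the extra point. So the VC dimension is at most $j\leq d$,
the star number is at most $jG\leq s$, and the diameter is at most
$2jb\leq K$. This class is a $(j,G,b)$-array with a spare point. The two
bounds of lemma~\ref{lem:array} are, up to constants, the two terms of
$\Lambda^*$.
\end{proof}

For two hypotheses that differ on $K$ points and agree somewhere, we have
$d=s=s_k=1$. The term $\sqrt{K\eta/\epsilon}$ is then a weighted geometric
mean of the other two, so the label complexity is
$1+\min\{\eta^2/\epsilon^2,K^{2/3}\}$ up to logarithmic factors.

Example~\ref{ex:monotone} is also tight. A partial order made of $\omega$
mutually incomparable chains of equal length gives an
$(\omega,1,N/\omega)$-array. With $\eta=1$ and $\epsilon=1/(32N)$, the proof of
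lemma~\ref{lem:array} uses the uniform distribution and shows that
$\Omega((\omega N^2)^{1/3})$ labels are needed.

\section{Conclusion}
Deterministic labels give an active learner a second way to spend its budget.
When hypotheses are hard to tell apart, their mistakes are easy to find, and
correcting those mistakes can be cheaper than finishing the comparison. The
resulting minimax rate is (\ref{eq:rate}), whose second term falls below
$d\eta^2/\epsilon^2$ exactly when $K<d(\eta/\epsilon)^3$.

Three limitations remain. For an individual class, our upper and lower bounds
can differ by a factor of $d$. The logarithmic factors are large and depend on
$K$, and we have not tried to optimize them. Finally, the algorithm searches
over sets of hypotheses, so the results concern labels and not running time.

\end{document}
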